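# Horizon Bounds for Unconstrained Nonlinear MPC Schemes with Convex and Piecewise Convex Cost Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonlinear discrete time systems whose infinite horizon optimal cost is at most $M$ times the minimal stage cost, we ask whether the worst case guarantees of model predictive control improve if the sum of the predicted stage costs is replaced by another continuous monotone function of them. For convex functions they do not. The stability condition of Grüne, Pannek, Seehafer and Worthmann is necessary for all of them, and their suboptimality index is optimal among the positively homogeneous ones. For control horizon one we then study minima of $k\le M$ convex homogeneous functions. The shortest stabilizing prediction horizon remains asymptotic to $M\ln M$ if and only if $k=M^{o(1)}$, and it is $o(M\ln M)$ if and only if $k=M^{1-o(1)}$.

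## I. INTRODUCTION

Model predictive control (MPC) replaces an infinite horizon optimal control problem by a sequence of problems on a prediction horizon $N$. The first $m$ elements of each minimizer are applied, and $m$ is called the control horizon. Terminal constraints and costs are not needed for stability if a controllability condition holds and $N$ is large enough, cf. [3], [4], [5].

Grüne, Pannek, Seehafer and Worthmann [1], [2] gave a closed formula for a suboptimality index $\alpha_{N,m}$ of this scheme. If the optimal cost is bounded by $M$ times the minimal stage cost, the formula requires $N\sim M\ln M$ for $m=1$, but only $N\sim 2\ln(2)M$ for $m=\lfloor N/2\rfloor$. Counterexamples in [3, Theorem 5.3] show that this type of analysis is tight for the *sum* of the stage costs.

The sum, however, is a design choice. Under stronger or different assumptions, a weight on the final term [2], [6] or increasing weights [7] improve the guarantees. It is therefore natural to ask whether some weighting, some norm of the predicted stage costs, or the best of several such criteria removes the logarithm under the accumulated bound used in [1]. To our knowledge, the existing tightness results concern one prescribed form of the cost functional and do not address this question.

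We show that no convex monotone functional has a weaker stability condition than the sum. For $m\ge N/2$, no deterministic controller with the same predictions does better. For $m<N/2$, comparing several horizons does improve the index. Free end times go back at least to [9] and appear without terminal constraints in [8], and the related idea of choosing the control horizon online is due to [10]. Our main result bounds what any such comparison can achieve for $m=1$. With $k=M^\tau$ convex homogeneous functionals, $0\le\tau\le1$, the constant in front of $M\ln M$ lies between $(1-\sqrt\tau)^2$ and $1-\tau$.

Section II fixes the setting. Convex functionals are treated in Section III and their minima in Section IV. An example and conclusions follow.

## II. PROBLEM FORMULATION

As in [1], we consider systems $x(n+1)=f(x(n),u(n))$ on metric spaces, possibly with constraints, and with a controlled equilibrium $(x^\star,u^\star)$. The continuous stage cost $\ell\ge0$ vanishes at this equilibrium and is positive for $x\ne x^\star$. For $N\in\mathbb N\cup\{\infty\}$, let $V_N(x)$ be the infimum of $\sum_{n<N}\ell(x_u(n),u(n))$ over the admissible controls.

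Fix $M>1$. The class $\mathcal S_M$ consists of all systems for which
$$V_\infty(x)\le MV_1(x)<\infty\quad\text{for all }x \tag{1}$$
and $V_1$ lies between two $\mathcal K_\infty$-functions of the distance to $x^\star$. This is the controllability condition of [1] with $\gamma_i=M$.

**Definition 1.** A *cost functional* is a continuous map $\Phi:\mathbb R_{\ge0}^N\to\mathbb R$ which is nondecreasing in each argument. It is *sublinear* if it is convex and positively homogeneous.

Let $1\le m<N$. A *closed loop* arises by minimizing $\Phi\big((\ell(x_u(n),u(n)))_{n<N}\big)$, applying the first $m$ elements of any minimizer, and repeating. We call $\Phi$ *stabilizing* if every closed loop of every system in $\mathcal S_M$ converges to $x^\star$. It *guarantees the index* $\alpha>0$ if the stage costs of every such closed loop sum to at most $V_\infty(x(0))/\alpha$.

Minimizers are assumed to exist. A positive index implies asymptotic stability, since the closed loop costs are then summable and bounded by $MV_1(x(0))/\alpha$.

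Set $q=1-1/M$ and $p_L=1-q^L$. The index of [1, Theorem 2] reads
$$\alpha_{N,m}=1-\frac{q^N}{p_m\,p_{N-m}}=\frac1{p_m}\Big(1-\frac{q^m}{p_{N-m}}\Big). \tag{2}$$
The sum guarantees this index whenever it is positive, that is, whenever $q^m+q^{N-m}<1$.

*Notation:* Vector inequalities are meant componentwise. If $\Phi$ is applied to a longer sequence, it acts on the first $N$ entries.

## III. STABILITY CONDITION FOR CONVEX COST FUNCTIONALS

Condition (1) promises each state a cheap way to the equilibrium, but it does not say when the cost is incurred. We describe the possible cost profiles by
$$\mathcal A=\Big\{a\in\mathbb R_{\ge0}^{\mathbb N_0}:\ a_0\ge1,\ \ \sum_{t\ge0}a_t\le M,\ \ \sum_{t\ge j}a_t\le Ma_j\ \text{ for all }j\Big\}.$$
This set is convex and invariant under truncation, and its projection onto the first $N$ entries is compact. It contains $(M,0,0,\dots)$ and $(q^t)_t$. If $a\in\mathcal A$, then $(1,qa)\in\mathcal A$. Moreover, every nonzero tail of $a$, divided by its first entry, belongs to $\mathcal A$.

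For $\lambda=(\lambda_0,\dots,\lambda_N)\ge0$ define
$$E_j(\lambda)=\begin{cases}\max_{a\in\mathcal A}\Phi(\lambda_0,\dots,\lambda_{j-1},\lambda_ja),&0\le j<m,\\ \max_{a\in\mathcal A}\Phi(\lambda_m,\dots,\lambda_{j-1},\lambda_ja),&m\le j\le N.\end{cases}$$
The following construction extends the idea of [3, Theorem 5.3], which realizes a worst case cost sequence by a discrete system.

**Proposition 2.** Let $\lambda$ have positive entries. Let $\varrho=1$, or let $\varrho\in(0,1)$ and $\Phi$ be positively homogeneous. Suppose that
$$\Phi(\lambda)\le E_j(\lambda)\ \ (j<m),\qquad \varrho\,\Phi(\lambda)\le E_j(\lambda)\ \ (j\ge m). \tag{3}$$
Then some system in $\mathcal S_M$ has a closed loop with $V_\infty(x(0))\le M\lambda_0$ whose stage cost at time $\nu m+j$ is $\varrho^\nu\lambda_j$ for all $\nu\ge0$ and $0\le j<m$. If $\varrho=1$, then $\Phi$ is not stabilizing.

*Proof.* Let $a^j$ be a finitely supported maximizer in $E_j$. Take states $(\nu,j)$ with $\nu\in\mathbb N_0$ and $0\le j\le N$, and identify $(\nu,m)$ with $(\nu+1,0)$. For $j<N$, an arc of cost $\varrho^\nu\lambda_j$ leads from $(\nu,j)$ to $(\nu,j+1)$. From each $(\nu,j)$ an *exit*, that is, a path through new states, leads to $x^\star$. Its arc costs are the positive entries of $\varrho^\nu\lambda_ja^j$. The state $x^\star$ is absorbing at cost zero, and the control selects an outgoing arc.

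The arcs attached to $(\nu,j)$ cost at least $\varrho^\nu\lambda_j$, and its exit costs at most $M\varrho^\nu\lambda_j$ in total. This gives (1), where at an identified state we use the smaller of the two scales. Along the exits, (1) holds by the definition of $\mathcal A$. We use the metric $V_1(x)+V_1(y)$ for $x\ne y$. Then $V_1$ is the distance to $x^\star$, and $\ell$ is continuous because $\ell/V_1$ is bounded.

Start at $(0,0)$ and consider the optimization at $(\nu,0)$. A path which misses $(\nu+1,0)$ exits either at $(\nu,j)$ with $j<m$ or at $(\nu-1,j)$ with $j\ge m$. Its value is $\varrho^\nu E_j(\lambda)$ or $\varrho^{\nu-1}E_j(\lambda)$, respectively. By (3), this is at least the value $\varrho^\nu\Phi(\lambda)$ of the path to $(\nu,N)$. Hence some minimizer leads to $(\nu+1,0)$ in $m$ steps. For $\varrho=1$ these states stay away from $x^\star$. ∎

**Theorem 3.** Let $\Phi$ be a cost functional with convex sublevel sets and with $\Phi(0,\dots,0,s)\to\infty$ as $s\to\infty$.

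- If $\alpha_{N,m}\le0$, then $\Phi$ is not stabilizing.
- If $\alpha_{N,m}>0$ and $\Phi$ is positively homogeneous, then $\Phi$ guarantees no index larger than $\alpha_{N,m}$.

*Proof.* Let $v=\max_{\mathcal A}\Phi$. For $j=0,\dots,N-1$ define recursively
$$b_j=\max\{s\ge0:\ \Phi(b_0,\dots,b_{j-1},sa)\le v\ \text{ for all }a\in\mathcal A\}.$$
The value $s=1$ is feasible for $j=0$. For $j\ge1$ the value $s=qb_{j-1}$ is feasible, since $(1,qa)\in\mathcal A$. The feasible set is closed, and it is bounded by the growth assumption applied to $a=(q^t)_t$. Thus $b_j\ge qb_{j-1}>0$, and continuity gives
$$\max_{a\in\mathcal A}\Phi(b_0,\dots,b_{j-1},b_ja)=v. \tag{4}$$

In particular, the vectors $(b_0,\dots,b_{j-1},Mb_j,0,\dots,0)$, $m\le j<N$, lie in the convex set $\{\Phi\le v\}$. We average them with the weights $\pi_j=q^{N-1-j}/(Mp_{N-m})$, which sum to one. The $n$th entry of the average is $b_n$ for $n<m$. For $n\ge m$ it is
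$$b_n\Big(M\pi_n+\sum_{j>n}\pi_j\Big)=\frac{b_n}{p_{N-m}}\ge\frac{q^m}{p_{N-m}}\,b_{n-m}.$$

Put $\varrho=\min\{1,q^m/p_{N-m}\}$ and $\lambda=(b_0,\dots,b_{m-1},\varrho b_0,\dots,\varrho b_{N-m})$. Monotonicity yields $\Phi(\lambda)\le v$. By (4), $E_j(\lambda)=v$ for $j<m$ and $E_j(\lambda)=\varrho v$ for $j\ge m$. So Proposition 2 applies.

If $\alpha_{N,m}\le0$, then $\varrho=1$ and the first claim follows. Otherwise, by (2), the closed loop cost is
$$\frac{b_0+\dots+b_{m-1}}{1-\varrho}\ge\frac{Mb_0\,p_m}{1-\varrho}\ge\frac{V_\infty(x(0))}{\alpha_{N,m}}.\qquad∎$$

**Remark 4.** For $\alpha_{N,m}<0$ the failure does not depend on the choice among minimizers. Construct $v$ and $\lambda$ for a slightly smaller constant $M'$. Multiplication by $M/M'$ maps the set $\mathcal A$ for $M'$ into the one for $M$. By maximality of the $b_j$, all inequalities (3) become strict, so every minimizer leads to $(\nu+1,0)$.

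For convex functionals the growth assumption can be omitted.

**Corollary 5.** A stabilizing convex cost functional exists if and only if $\alpha_{N,m}>0$. In this case, $\alpha_{N,m}$ is the largest index guaranteed by a sublinear cost functional.

*Proof.* The sum attains $\alpha_{N,m}$. Conversely, let $\Phi$ be convex and let $N'$ be minimal such that $\Phi$ depends only on its first $N'$ arguments. If $N'\le m$, Proposition 2 applies with $\varrho=1$ and $\lambda=(1,q,\dots,q^{m-1},1,q,q^2,\dots)$, as the choice $a=(q^t)_t$ shows.

Let $N'>m$. A continuous convex monotone function which is bounded along a coordinate axis does not depend on that coordinate. Hence Theorem 3 applies with horizon $N'$. Finally, $\alpha_{N',m}\le\alpha_{N,m}$ by (2). ∎

The same conclusion holds for control horizons varying arbitrarily in $\{1,\dots,m^\star\}$, $m^\star<N$. If $\alpha_{N,1}>0$, the sum guarantees this index by [1, Theorem 8], and the constant sequence $m=1$ shows that no sublinear functional does better.

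For long control horizons, convexity plays no role.

**Proposition 6.** Let $m\ge N/2$. Consider a deterministic controller which selects the next $m$ control values as an arbitrary function of the current and past predictions $x_u(n)$ and $\ell(x_u(n),u(n))$, for $n<N$ and all admissible $u$. If $\alpha_{N,m}\le0$, it fails to stabilize some system in $\mathcal S_M$. Otherwise it guarantees no index larger than $\alpha_{N,m}$.

*Proof.* Let $\varrho=\min\{1,q^m/p_{N-m}\}$ and fix bits $s_0,s_1,\dots$. The states are the binary words and the absorbing state $x^\star$, with the metric used above. A word of length $\nu m+j$, $0\le j<m$, has stage cost $\varrho^\nu q^j$. The control $u\in\{0,1\}$ is appended to the word. However, if the new word has length $\nu m+N$ and its $(\nu+1)m$th letter is $s_\nu$, the successor is $x^\star$ instead.

At length $\nu m+j$ this letter can still be chosen. Since $N-m\le m$, we obtain
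$$V_\infty\le M\varrho^\nu\,(q^j-q^m+\varrho\,p_{N-m})\le M\varrho^\nu q^j,$$
which is (1).

Start at the empty word. The predictions at time $\nu m$ do not depend on $s_\nu,s_{\nu+1},\dots$. We may therefore choose $s_\nu$ recursively to differ from the last control value selected at this time. The closed loop then never reaches $x^\star$. It does not converge if $\varrho=1$, and otherwise it costs $Mp_m/(1-\varrho)=M/\alpha_{N,m}$. ∎

## IV. MINIMA OF CONVEX COST FUNCTIONALS

Minimizing $\Phi=\min\{\Phi_1,\dots,\Phi_k\}$ amounts to solving $k$ optimal control problems and using the best solution. We first show what can be gained in this way.

**Proposition 7.** Let $km<N$ and $kp_m+p_{N-km}>1$. Then the equation
$$(1-\alpha p_m)^k(1-\alpha p_{N-km})=1-\alpha \tag{5}$$
has a unique root $\alpha\in(0,1)$. With $\omega_i=1-(1-\alpha p_m)^{k-i}(1-\alpha p_{N-km})$, this index is guaranteed by
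$$\Phi(\lambda)=\min_{0\le i<k}\ \frac1{\omega_i}\sum_{n<N-im}\lambda_n .$$

*Proof.* The left side of (5) minus the right side is strictly convex on $[0,1]$. It vanishes with negative slope at $0$ and is positive at $1$. This gives the root.

Along any admissible trajectory with stage costs $\lambda_n$ and $S_n=\sum_{t<n}\lambda_t$, Condition (1) gives $V_N(x)\le S_n+M\lambda_n$. Hence $V_N(x)-S_{n+1}\le q(V_N(x)-S_n)$, which yields the standard estimate $V_L\ge p_LV_N$ for $L\le N$.

Let $W$ be the optimal value of $\Phi$. Since $\omega_0=\alpha$ and $\omega_k=\alpha p_{N-km}$, we have $W\le V_{N-im}/\omega_i$ for all $0\le i\le k$. Suppose that a minimizer at $x$ attains its value at the index $i$, spends $\Lambda$ in its first $m$ steps, and reaches $x^+$. Then $\Lambda\ge p_mV_N(x)\ge\alpha p_mW(x)$. Using $\omega_i-\omega_{i+1}=(1-\omega_{i+1})\alpha p_m$, we obtain
$$\omega_{i+1}W(x^+)\le\omega_iW(x)-\Lambda\le\omega_{i+1}\big(W(x)-\Lambda\big).$$
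Summation bounds the closed loop cost by $W(x(0))\le V_\infty(x(0))/\alpha$. ∎

For $k=1$ the root is $\alpha_{N,m}$. If $2m<N$ and $\alpha_{N,m}>0$, the root for $k=2$ is strictly larger, because $(1-\alpha p_m)(1-\alpha p_{N-2m})<1-\alpha p_{N-m}$ on $(0,1)$. So the range of $m$ in Proposition 6 cannot be enlarged.

From now on let $m=1$. The condition of Proposition 7 becomes
$$k>Mq^{N-k}. \tag{6}$$
Let $\hat N_k(M)$ be the smallest $N$ for which some minimum of $k$ sublinear cost functionals is stabilizing.

**Theorem 8.** Let $m=1$ and $1\le k\le M$.

(i) If $M\to\infty$ and $\ln k/\ln M\to\tau$, then
$$(1-\sqrt\tau)^2\le\liminf\frac{\hat N_k(M)}{M\ln M}\le\limsup\frac{\hat N_k(M)}{M\ln M}\le1-\tau .$$
In particular, $\hat N_k\sim M\ln M$ if and only if $k=M^{o(1)}$, and $\hat N_k=o(M\ln M)$ if and only if $k=M^{1-o(1)}$.

(ii) If a minimum of $k$ weighted sums with nonincreasing weights is stabilizing, then $4k\ge Mq^{N-1}$. Within this class, the minimal stabilizing horizon is $M\ln(M/k)+O(M)$, uniformly in $k$.

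The proof has three steps. First, stability produces a Markov chain on the $k$ functionals which survives for a time of order $M$, and hence visits one of them very often. Second, the returns to this functional obey an inequality which extends the argument of Theorem 3. Third, this inequality shows that many returns require a long horizon.

We use two classical results on compact convex subsets of Euclidean spaces. By the minimax theorem, minimum and maximum of a continuous convex-concave function may be exchanged [11]. By Kakutani's theorem, a set valued self-map with closed graph and nonempty convex values has a fixed point [12].

**Proposition 9.** Let $M\ge2$ and let $\Phi=\min_{i\le k}\Phi_i$ be stabilizing, with sublinear cost functionals $\Phi_i$. Then there are nonzero vectors $w^1,\dots,w^k\in\mathbb R^N_{\ge0}$ and nonnegative $k\times k$ matrices $P_0,\dots,P_{N-1}$ whose sum $Q$ has row sums at most one, such that
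$$w_{n+1}\ge\sum_{j>n}P_jw_n+P_n\sum_{t\ge0}a_tw_{n+t}\qquad(0\le n<N,\ a\in\mathcal A), \tag{7}$$
$$\operatorname{tr}(I-zQ)^{-1}\ge\frac12\sum_{t=0}^{\lfloor M/2\rfloor}z^t\qquad(0<z<1). \tag{8}$$
Here $w_n=(w_n^1,\dots,w_n^k)^T$, and $w_n=0$ for $n\notin\{0,\dots,N-1\}$. If the $\Phi_i$ are weighted sums, the $w^i$ can be taken to be their weights.

*Proof.* By Proposition 2 no $\Phi_i$ vanishes identically. The same proposition and continuity give
$$\Phi_i(\lambda)\ge\min_{0\le j\le N}E_j(\lambda)\qquad\text{for all }\lambda\ge0\text{ and all }i. \tag{9}$$
Let $\mathcal W_i=\{y\ge0: y\cdot\lambda\le\Phi_i(\lambda)\text{ for all }\lambda\ge0\}$. This set is compact and convex, and $\Phi_i(\lambda)=\max_{y\in\mathcal W_i}y\cdot\lambda$.

*Linearization.* Fix $w\in\prod_l\mathcal W_l$ and put $v(w)=\max_{a\in\mathcal A}\min_lw^l\cdot a$. For a probability vector $\pi=(c,(\pi_{jl})_{0\le j<N,\,l\le k})$ define $B(\pi)\in\mathbb R^{N+1}$ by
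$$B_0=c\,v(w),\qquad B_{n+1}=\sum_l\sum_{j>n}\pi_{jl}w^l_n+\max_{a\in\mathcal A}\sum_l\pi_{nl}\sum_ta_tw^l_{n+t}.$$
Each entry is convex in $\pi$ and continuous in $(\pi,w)$. Let $\mathcal F_i(w)$ be the set of $y\in\mathcal W_i$ with $(y,0)\ge B(\pi)$ for some $\pi$. This set is convex and has a closed graph in $w$. Along with any of its elements, it contains all larger elements of $\mathcal W_i$.

We claim that $\mathcal F_i(w)$ is nonempty. Given $\lambda\ge0$, choose $j$ with $E_j(\lambda)\le\Phi_i(\lambda)$. If $j=0$, the choice $c=1$ gives $B\cdot\lambda\le E_0(\lambda)$. If $j\ge1$, we have
$$\max_{a\in\mathcal A}\min_l\,w^l\cdot(\lambda_1,\dots,\lambda_{j-1},\lambda_ja)\le E_j(\lambda),$$
and the minimax theorem provides a $\pi$ supported on the entries $\pi_{j-1,l}$ with $B\cdot\lambda\le E_j(\lambda)$. Thus $\max_{y,\pi}((y,0)-B(\pi))\cdot\lambda\ge0$ for all $\lambda$ in the unit simplex. A second application of the minimax theorem proves the claim.

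*Fixed point.* If the $\Phi_i$ are weighted sums with weights $w^i$, then $w^i$ is the largest element of $\mathcal W_i$, and so $w^i\in\mathcal F_i(w)$.

In general, $\{y:|y|\in\mathcal W_i\}$ is the unit ball of a norm $\|\cdot\|_i$ on the span of the unit vectors $e_n$ with $\Phi_i(e_n)>0$. Let $\Sigma_i$ be the simplex with these vertices. For $\sigma\in\prod_i\Sigma_i$ put $w^i(\sigma)=\sigma^i/\|\sigma^i\|_i$ and assign to $\sigma$ the set
$$\prod_i\big\{\sigma'\in\Sigma_i:\ \sigma'/\|\sigma'\|_i\in\mathcal F_i(w(\sigma))\big\}.$$
The $i$th factor consists of the directions of the nonzero elements of $\mathcal F_i(w(\sigma))$, so it is nonempty and convex. The graph is closed. Kakutani's theorem yields nonzero $w^i\in\mathcal F_i(w)$ for all $i$.

Use the vector $\pi$ belonging to $w^i$ as the $i$th rows of $P_0,\dots,P_{N-1}$. This gives (7) and $w_0\ge v\,(I-Q)\mathbf 1$, where $v=v(w)$. We have $v>0$, since $(q^t)_t\in\mathcal A$.

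*Trace bound.* Write $w\cdot\lambda=\sum_n\lambda_nw_n$. For every sequence $\lambda\ge0$ and all $a^j\in\mathcal A$, multiplying (7) by $\lambda_{n+1}$ and summing gives
$$w\cdot\lambda\ge v\lambda_0(I-Q)\mathbf 1+\sum_jP_j\ w\cdot(\lambda_1,\dots,\lambda_j,\lambda_{j+1}a^j). \tag{10}$$
Let $L=\lfloor M/2\rfloor$, and let $\lambda\in\mathcal A$ consist of $L$ entries $M/L$ followed by zeros. For $\lambda$ and each of its shifts, the $a^j$ can be chosen to reproduce the tails of the sequence. Iterating (10) therefore gives
$$w\cdot\lambda\ge v\,\frac ML\,(\mathbf 1-Q^L\mathbf 1).$$
Some $l$ satisfies $w^l\cdot\lambda\le v$, and then $(Q^t\mathbf 1)_l\ge1/2$ for all $t\le L$. Decomposing paths at their first visit to $i$ shows that the $(l,i)$ entry of $(I-zQ)^{-1}$ is at most the $(i,i)$ entry. So the trace dominates the $l$th row sum, and (8) follows. ∎

Consider the Markov chain which moves from $l$ to $l'$ and records the *mark* $j$ with probability $(P_j)_{ll'}$. With the remaining probability it stops. Start it at a fixed $i$, and let $j_1,j_2,\dots$ be the marks. Let $D$ be the first return time to $i$, and set
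$$\xi=\min_{1\le t\le D}(j_t+t)\in\{1,\dots,N\}.$$
All expectations involving $D$ or $\xi$ are restricted to the event $D<\infty$.

For $\eta\in(0,1)$ and $z=1-\eta$ define
$$\beta_y(\eta)=1-\mathbb E[z^D;\xi\ge y],\qquad \Delta_y=\beta_{y+1}-\beta_y=\mathbb E[z^D;\xi=y].$$
The function $\beta_y$ is smooth and concave. It satisfies $\beta_y\ge\eta$ and $\beta_{N+1}=1$, and $1/\beta_0$ is the $(i,i)$ entry of $(I-zQ)^{-1}$.

Let $G_y(t)$ be the probability of being at $i$ at time $t$ after making only excursions with $\xi\ge y$, where $\xi$ is computed afresh for each excursion. Put
$$T_y(r)=\sum_{t\ge r}G_y(t)z^{t-r}.$$
Then $T_y(0)=1/\beta_y$. For $r\ge1$, decomposition at the first visit to $i$ at a time $\ge r$ gives
$$\beta_yT_y(r)=\sum_{t<r}G_y(t)\,\mathbb E[z^{D+t-r};D\ge r-t,\ \xi\ge y]\le1. \tag{11}$$

The weights $w$ no longer appear in the next inequality.

**Proposition 10.** If $M\eta\ge1$ and $\beta_y<1$, then
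$$(M\eta-1)\sum_{r=0}^yq^r\,T_y(r)\,\Delta_{y-r}\le1. \tag{12}$$

*Proof.* We first show that for all $s\ge0$ and $a\in\mathcal A$,
$$w^i_s\ge\mathbb E[w^i_{s-D};\xi>s]+\mathbb E\Big[\sum_ta_tw^i_{s-D+t};\xi=s\Big]. \tag{13}$$
Let $\xi_t=\min_{1\le t'\le t}(j_{t'}+t')$, with $\xi_0=\infty$. Define $\lambda^{(t)}$ by deleting the first $t$ entries from

- the unit sequence $e_s$, if $\xi_t>s$,
- the sequence of $s$ zeros followed by $a$, if $\xi_t=s$,
- the zero sequence, if $\xi_t<s$.

Let $X_t=w^l\cdot\lambda^{(t)}$ if the chain is in state $l$ at time $t$, and $X_t=0$ once it has stopped.

Apply (10) to $\lambda^{(t)}$. The term with mark $j$ replaces the tail which starts at the original index $j+t+1$. If this index equals $s$ and $\xi_t>s$, we insert $a$. In all other cases in which the index is at least $s$, we reproduce the existing tail, which is zero or a tail of $a$. If the index is below $s$, we bound the term by zero. Hence $(X_t)$ is a nonnegative supermartingale, and stopping it at $D$ gives (13).

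Set $h_y=\sum_{t\ge0}z^tw^i_{y+t}$, and let $s^*$ be the last index with $w^i_{s^*}>0$. Suppose that a value of $(D,\xi)$ with $\xi>s^*$ had positive probability. Then (13) with $s=\min\{\xi,s^*+D\}$ and $a=(q^t)_t$ would give $w^i_s>0$, which is impossible. So $\beta_y<1$ implies $y\le s^*$, and thus $h_y>0$.

The sequence $\bar a=(M\eta z^t)_t$ belongs to $\mathcal A$. Use it in (13), multiply by $z^{s-y}$, and sum over $s\ge y$. This gives
$$h_y\ge\mathbb E\big[h_{y-D}+(M\eta-1)z^{\xi-y}h_{\xi-D};\ \xi\ge y\big].$$
We have $h_{y-D}=z^Dh_y+\sum_{r=1}^Dz^{D-r}w^i_{y-r}$. Keeping the second summand in the expectation only for $\xi=y$, we obtain
$$\beta_yh_y\ge(M\eta-1)\Delta_yh_y+\sum_{r\ge1}\mathbb E[z^{D-r};D\ge r,\ \xi\ge y]\,w^i_{y-r}. \tag{14}$$

For $s<y$, use (13) with $a=(1,q,\dots,q^{y-s-1},q^{y-s}\bar a)$. Since $h_{y-D}\ge z^Dh_y$, this yields
$$w^i_s\ge\mathbb E[w^i_{s-D};\xi\ge y]+M\eta\,q^{y-s}\Delta_sh_y .$$
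By induction, $w^i_n\ge M\eta\,h_y\sum_{s=0}^nG_y(n-s)q^{y-s}\Delta_s$ for $n<y$. Inserting this into (14), applying (11), and dividing by $\beta_yh_y$ proves (12). ∎

Inequality (12) limits the growth of $\beta_y$ in $y$ whenever $\beta_y$ is sufficiently sensitive to $\eta$.

**Proposition 11.** For $\theta\in(0,1)$ and $C>(1-\theta)/\theta$ there is a number $\mu=\mu(\theta,C)\ge2$ with the following property. If
$$M\eta\ge\mu,\qquad \beta_n(\eta)\le\tfrac14,\qquad \eta\beta_n'(\eta)\ge\theta\beta_n(\eta),$$
then some $n'$ with $n<n'\le N$ satisfies $\ln(\beta_{n'}/\beta_n)\le C(n'-n)/M$.

*Proof.* Choose $\varepsilon\in(0,\theta)$ so small that $\kappa=(\theta-\varepsilon)/(1-\theta+\varepsilon)$ satisfies
$$C(1-\varepsilon)^2(\kappa-2\varepsilon)\ge1+\varepsilon .$$
Let $Y=\lceil2\ln(1/\varepsilon)/(\varepsilon\eta)\rceil$. Since $\eta\le1/4$, both $\eta Y$ and $z^{-Y}$ are bounded in terms of $\varepsilon$. So we can fix $\delta=\delta(\theta,\varepsilon)\in(0,\theta^2/64]$ with $2\delta\eta Yz^{-Y}\le\varepsilon$. Below, $\mu\ge1/\varepsilon$ is taken large in terms of $\theta,\varepsilon,\delta$ only.

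Let $n'$ be the first index with $\beta_{n'}\ge(1+\delta)\beta_n$. The term $r=0$ of (12) gives $\Delta_{n'-1}\le\beta_{n'-1}/(M\eta-1)$. For large $\mu$ we therefore have
$$\beta_{n'}\le(1+\delta+\varepsilon\delta)\beta_n<1. \tag{15}$$
Thus $n'\le N$, and (12) holds for $n\le y\le n'$. For these $y$ we have $G_y\le G_n$, and so
$$0\le z^r\big(T_n(r)-T_y(r)\big)\le\frac1{\beta_n}-\frac1{\beta_y}\le\frac{2\delta}{\beta_n}. \tag{16}$$

*The last $Y$ indices contribute little.* Let $Z$ have the distribution $\beta_nG_n(t)z^t$ on $\mathbb N_0$. Then $\mathbb EZ=z\beta_n'/\beta_n\ge3\theta/(4\eta)$. By (11),
$$\mathbb P(Z\ge r)=\beta_nz^rT_n(r)\le e^{-\eta r},$$
so $\mathbb EZ^2\le2/\eta^2$. The Paley–Zygmund inequality $\mathbb P(Z\ge\mathbb EZ/2)\ge(\mathbb EZ)^2/(4\,\mathbb EZ^2)$ shows that $\beta_nz^rT_n(r)\ge\theta^2/16$ for $r\le\theta/(4\eta)$. With (16) and $q\ge z$, Inequality (12) gives
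$$\sum_{0\le r\le\min\{y,\,\theta/(4\eta)\}}\Delta_{y-r}\le\frac{32\beta_n}{\theta^2(M\eta-1)}\qquad(n\le y\le n').$$
At most $1+4\eta Y/\theta$ such blocks cover the indices $s\ge n$ with $n'-Y<s<n'$. For large $\mu$ their total contribution is at most $\varepsilon\delta\beta_n$. Hence
$$\sum_{s=n}^{n'-Y}\Delta_s\ge(1-\varepsilon)\delta\beta_n. \tag{17}$$

*The remaining increase takes long.* Let $\zeta=1-\varepsilon\eta\le q$. Concavity gives $\beta_n(\varepsilon\eta)\le(1-\theta+\varepsilon)\beta_n(\eta)$. Since $\sum_{r=0}^t\zeta^rz^{t-r}\ge(\zeta^t-z^t)/\eta$, it follows that
$$\sum_{r\ge0}\zeta^rT_n(r)\ge\frac1\eta\Big(\frac1{\beta_n(\varepsilon\eta)}-\frac1{\beta_n(\eta)}\Big)\ge\frac{\kappa}{\eta\beta_n}.$$
By (11) and $\zeta^Y\le\varepsilon^2$, the terms with $r\ge Y$ contribute at most $\varepsilon/(\eta\beta_n)$. Together with (16) and the choice of $\delta$, this gives
$$\sum_{r<Y}q^rT_{n'}(r)\ge\frac{\kappa-2\varepsilon}{\eta\beta_n}.$$
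Now sum (12) over $n\le y<n'$ and use $T_y\ge T_{n'}$ and (17). We obtain
$$n'-n\ge(M\eta-1)(1-\varepsilon)\delta\,\frac{\kappa-2\varepsilon}{\eta}\ge\frac{(1+\varepsilon)\delta M}{C}.$$
By (15), $\ln(\beta_{n'}/\beta_n)\le(1+\varepsilon)\delta$, which completes the proof. ∎

*Proof of Theorem 8.* Condition (6) holds for $N=k+1+\lfloor M\ln(M/k)\rfloor$. Since the weights in Proposition 7 are nonincreasing, this gives both upper bounds.

(i) Fix $\theta$, $C$ and $\mu$ as in Proposition 11. Let $M>\mu$ and $\eta_0=\mu/M$. At $z=1-\eta_0$, the right side of (8) is at least $1/(4\eta_0)$. So we can choose $i$ with $\beta_0(\eta_0)\le4k\eta_0$.

Starting from $(n,\eta)=(0,\eta_0)$, we repeat the following moves as long as $\beta_n(\eta)<1/4$.

- If $\eta\beta_n'<\theta\beta_n$, we increase $\eta$ until equality holds or $\beta_n=1/4$. One of these occurs because $\beta_n\ge\eta$.
- Otherwise we replace $n$ by the index $n'$ of Proposition 11.

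Neither move increases $\ln\beta_n(\eta)-\theta\ln\eta-Cn/M$. The procedure ends after finitely many moves, with $\beta_n\ge1/4$, $\eta<1$ and $n\le N$. Comparing the first and the last value gives
$$C\,\frac NM\ge(1-\theta)\ln\frac M\mu-\ln(16k).$$
Let $M\to\infty$ and then $C\downarrow(1-\theta)/\theta$. The lower limit in the theorem is then at least $\theta(1-\theta-\tau)/(1-\theta)$. Letting $\theta\to1-\sqrt\tau$ gives $(1-\sqrt\tau)^2$. The two equivalences follow by passing to subsequences along which $\ln k/\ln M$ converges.

(ii) We may assume $M\ge2$. Let $Q_n=\sum_{j\ge n}P_j$. Fix $i$ and $z\in(0,1)$, and let $g_n$ be the $(i,i)$ entry of $(I-zQ_n)^{-1}$. Inequality (7) with $a=(M,0,\dots)$ gives
$$w_n\ge w_{n+1}\ge z(Q_{n+1}+MP_n)w_n. \tag{18}$$

Let $R(s)$ be the total weight, under the matrix $z(Q_{n+1}+sP_n)$, of all paths from $i$ to their first return to $i$. This is a power series in $s$ with nonnegative coefficients. It satisfies $R(0)=1-1/g_{n+1}$ and $R(1)=1-1/g_n$. Substituting (18) repeatedly for the components $l\ne i$ gives $w^i_{n+1}\ge R(M)w^i_n$.

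If $w_n^i>0$, then $R(M)\le1$. Convexity gives $R(1)\le qR(0)+1/M$, that is, $g_n\le g_{n+1}/q$. At the last index with $w^i_n>0$ we even have $R(M)=0$, and so $g_n=1$. Hence $g_0\le q^{1-N}$ for every $i$. Letting $z\to1$ in (8) yields $kq^{1-N}\ge M/4$. Since $\ln(1/q)\le1/(M-1)$, this implies $N\ge(M-1)\ln(M/(4k))$. ∎

## V. EXAMPLE

Let $M=2.71$, $N=3$ and $m=1$, so that $q\approx0.631$. Since $q+q^2>1$, Corollary 5 shows that no convex cost functional is stabilizing.

For a final weight $\omega\ge1$, a small system exhibits the failure. From its initial state one may either wait at cost $1$ or follow a path to $x^\star$ with costs $(1,q,Mq^2)$. This system belongs to $\mathcal S_M$. Leaving at once has the value $1+q+\omega Mq^2\approx1.631+1.079\,\omega$. Waiting for one step has the smaller value $2+\omega q$, so the closed loop waits forever.

In contrast, (5) with $k=2$ has the root $\alpha=0.271$. Hence
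$$\Phi(\lambda)=\min\Big\{\frac{\lambda_0+\lambda_1+\lambda_2}{0.271},\ \frac{\lambda_0+\lambda_1}{0.19}\Big\}$$
guarantees this index on all of $\mathcal S_M$.

For larger $M$, many functionals are needed for a substantial gain. The smallest horizons satisfying (6) for $M=100$ are as follows.

| $k$ | 1 | 2 | 10 | 50 | 100 |
|---|---|---|---|---|---|
| $N$ | 460 | 392 | 240 | 119 | 101 |

## VI. CONCLUSIONS

Under the bound $V_\infty\le MV_1$, the stability condition of [1] is the exact limit of all convex monotone functionals of the predicted stage costs, and its index is optimal among the sublinear ones. For control horizon one, comparing $M^{o(1)}$ sublinear functionals leaves the leading term $M\ln M$ unchanged, and reducing its order requires $M^{1-o(1)}$ of them.

These are worst case statements for the whole class $\mathcal S_M$. They do not exclude benefits of weights under stronger controllability assumptions. For $k=M^\tau$ with $0<\tau<1$, we determined the leading constant $1-\tau$ only for nonincreasing weights. For general sublinear functionals, the gap between $(1-\sqrt\tau)^2$ and $1-\tau$ remains open.
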